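# A short proof of the regret bound for coregionalized Gaussian process regression surrogates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear model of coregionalization; Information consistency; Regret bound; Determinant inequality; Non-parametric method

## Abstract

Gaussian process surrogates for multivariate simulation models are often built on the Linear Model of Coregionalization. Their information consistency depends on the growth of a log-determinant, the regret, for which Barde (2024) obtains a bound in terms of the spectrum of a single latent kernel. That argument uses three different inequalities to handle the outputs, the latent variables and the eigenfunctions. One inequality is shown to be enough, provided it is applied to a square root of the covariance matrix: the quantity $\ln|\mathbf I+\mathbf W\mathbf W^T|$ is at most the sum of its values on the blocks of $\mathbf W$. This is proved by a one-line calculation. Using it twice, followed by the scalar Jensen inequality, gives the bound with its original constants and its strict inequality. The $\mathcal O((\log N)^{d+1})$ rate for radial basis function kernels also follows, for sub-Gaussian inputs with arbitrary dependence.

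## 1. Introduction

When a simulation model is too expensive to run inside an estimation loop, its likelihood can be replaced by that of a Gaussian process (GP) trained on a limited number of runs. It then matters how quickly the GP learns. For a single output, Seeger et al. (2008) reduce this question to the growth of a log-determinant known as the regret, and bound its expectation using the eigenvalues of the kernel. Barde (2024, Proposition 1) extends the bound to the Linear Model of Coregionalization (LMC), in which $M$ outputs are linear combinations of $V$ independent latent GPs. This is the main theoretical result behind his estimation framework.

His proof has three parts. Fischer's inequality separates the outputs. A dedicated lemma, involving products of matrix inverses and their extreme eigenvalues, separates the latent kernels. The remaining kernel is handled with the concavity of the log-determinant and the orthogonality of the eigenfunctions.

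This paper replaces all three parts by one elementary lemma. The noise-scaled LMC covariance factors as $\mathbf W\mathbf W^T$, where $\mathbf W$ is an $M\times V$ array of blocks and each block involves only one kernel. Cutting $\mathbf W$ into its blocks gives the factor $MV$ in the bound. Cutting a factor of the dominant kernel into columns gives the sum over eigenvalues.

The argument draws on three strands of earlier work. First, the lemma is a known fact of matrix analysis. It is equivalent to $|\mathbf I+\mathbf A+\mathbf A'|\le|\mathbf I+\mathbf A||\mathbf I+\mathbf A'|$ for positive semi-definite matrices (Rotfel'd, 1969; Seiler and Simon, 1975), and more general block versions appear in Bourin and Lee (2020, section 5). Second, the treatment of a single kernel by a pointwise inequality followed by the scalar Jensen inequality can be found in Janz et al. (2026), in their account of Seeger et al. (2008). Third, the worst-case counterpart of the regret has been bounded for composite kernels by Krause and Ong (2011), for sums of separable kernels by Chowdhury and Gopalan (2021), who work with feature maps, and for the LMC by Li et al. (2022), who use Fischer's inequality. The contribution here is the reduction of the whole LMC bound, including its strictness, to a single inequality. None of these earlier results is assumed.

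Section 2 gives the setting and the results, section 3 compares the proof with the existing routes, and section 4 concludes. The proofs are in appendix B.

## 2. Regret of the Gaussian process regression surrogate

### 2.1. Multivariate GP: setup and assumptions

The notation, summarized in appendix A, is close to that of Barde (2024). The training inputs $x_1,\dots,x_N\in\mathbb R^d$ each have distribution $\nu$, and need not be independent. Latent variable $v$ has a positive semi-definite kernel $K_v$, with $N\times N$ kernel matrix $\mathbf K_v=[K_v(x_i,x_j)]_{i,j}$. It enters output $m$ with loading $b_{v,m}$, and $\mathbf B_v=(b_{v,1},\dots,b_{v,M})^T$. Output $m$ has noise standard deviation $\sigma_m>0$. All these parameters are fixed. The LMC covariance and the noise scale are:

$$
\tilde{\mathbf K}=\sum_{v=1}^V \mathbf B_v\mathbf B_v^T\otimes\mathbf K_v,\qquad \boldsymbol\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_M)\otimes\mathbf I_N \tag{1}
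$$

Leaving out the conventional factor $1/2$, the regret is:

$$
R=\ln\left|\mathbf I_{MN}+\boldsymbol\Sigma^{-2}\tilde{\mathbf K}\right|=\ln\left|\mathbf I_{MN}+\boldsymbol\Sigma^{-1}\tilde{\mathbf K}\boldsymbol\Sigma^{-1}\right| \tag{2}
$$

As in the original result, each kernel has an eigenexpansion, valid for all $x,x'$ in a set of $\nu$-probability one:

$$
K_v(x,x')=\sum_{h=0}^\infty\lambda_{v,h}\,\psi_{v,h}(x)\,\psi_{v,h}(x'),\qquad \lambda_{v,0}\ge\lambda_{v,1}\ge\dots\ge0,\qquad \int\psi_{v,h}^2\,d\nu=1 \tag{3}
$$

In the surrogate of Barde (2024), $\nu$ has a density, the loadings are not all zero, and the kernels are radial basis functions (RBF):

$$
K_v(x,x')=\exp\left(-\|x-x'\|^2/\ell_v^2\right) \tag{4}
$$

We call this the *RBF setting*. Here (3) holds by Mercer's theorem (Sun, 2005), and $\sum_h\lambda_{v,h}=\int K_v(x,x)\,d\nu=1$. Infinitely many eigenvalues are positive. Otherwise (3) would bound the rank of the kernel matrices on an infinite set, whereas an RBF kernel matrix at distinct points is non-singular (Wendland, 2005, chapter 6).

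### 2.2. Theoretical bounds on the LMC regret

Let $c_{v,m}=b_{v,m}^2\sigma_m^{-2}$. Following appendix B of Barde (2024), the regret of latent variable $v$ on output $m$ is:

$$
R_{v,m}=\ln\left|\mathbf I_N+Vc_{v,m}\mathbf K_v\right| \tag{5}
$$

**Proposition 1.** *Let $(v^*,m^*)$ be any pair with the largest expected regret $E[R_{v,m}]$. Then:*

$$
E\left[\ln\left|\mathbf I_{MN}+\boldsymbol\Sigma^{-2}\tilde{\mathbf K}\right|\right]\;\le\;MV\sum_{h=0}^\infty\ln\left(1+Vb_{v^*,m^*}^2\sigma_{m^*}^{-2}\lambda_{v^*,h}N\right) \tag{6}
$$

*The inequality is strict whenever the series converges and has more than $N$ positive terms. In particular, it is always strict in the RBF setting.*

**Proof.** See appendix B.

The main step is the following bound, which holds for every data set:

$$
R\;\le\;\sum_{m=1}^M\sum_{v=1}^V\ln\left|\mathbf I_N+c_{v,m}\mathbf K_v\right| \tag{7}
$$

It also yields the growth rate required for information consistency.

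**Corollary.** *Suppose the kernels are given by (4), and that $E[e^{\tau\|x_i\|^2}]\le D$ for all $i$, where $\tau>0$ and $D$ do not depend on $N$. Then $E[R]=\mathcal O((\log N)^{d+1})$.*

The Gaussian inputs $\nu=\mathcal N(0,4a^2\mathbf I_d)$ of the original corollary satisfy this condition with $\tau=1/(16a^2)$ and $D=2^{d/2}$. The version above does not need the inputs to share a distribution, which is useful when they combine a deterministic parameter design with lagged simulation output.

Two points about the statement need clarifying. The first concerns the starred indices. Barde (2024) selects them by largest regret, and treats them as constants when taking expectations. They must indeed be non-random, since (6) can fail if they are re-selected for each data set (appendix C). Proposition 1 therefore ranks the pairs by expected regret. The other natural conventions are also covered:

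- Ranking the pairs by the series in (6) can only increase the right-hand side.
- The proof is unchanged if the factor $V$ inside the logarithms is deleted from both (5) and (6).
- For a given data set, (7) gives $R\le MV\max_{v,m}R_{v,m}$.

The second point is that strictness requires some condition. With $M=V=1$ and the constant kernel $K_1=1$, both sides of (6) equal $\ln(1+c_{1,1}N)$. Appendix C determines all the cases of equality in which the bound is finite.

## 3. Comparison with existing proofs

We know of no published proof of Proposition 1 other than the original. A shorter one can, however, be assembled from the literature cited in the introduction. Table 1 compares both with the present argument.

**Table 1.** Tools used in each proof.

| Task | Barde (2024) | Assembled from the literature | This paper |
|---|---|---|---|
| Separate outputs | Fischer's inequality | Fischer's inequality | Lemma 1, on blocks |
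| Separate latent variables | Products of inverses, eigenvalue bounds | Rotfel'd–Seiler–Simon inequality | No further step |
| Separate eigenfunctions | Sylvester's identity, orthogonality | Pointwise bound in Janz et al. (2026) | Lemma 1, on columns |
| Take expectations | Matrix Jensen inequality | Scalar Jensen inequality | Scalar Jensen inequality |

The first two routes partition the covariance matrix. Its diagonal blocks are still sums of $V$ kernels, so a further inequality is needed to take them apart. In the factor $\mathbf W$ the kernels are already separate. Beyond routine matrix algebra, the present proof uses only Sylvester's identity $|\mathbf I+\mathbf P\mathbf Q|=|\mathbf I+\mathbf Q\mathbf P|$ and the fact that $\mathbf 0\prec\mathbf A\preceq\mathbf A'$ implies $|\mathbf A|\le|\mathbf A'|$.

Removing the second step also avoids a gap in the original argument. The proof of Lemma 2 in Barde (2024) starts from the factorization:

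$$
\Big|\sum_v\mathbf M_v\Big|=\Big(\prod_v|\mathbf M_v|\Big)\Big|\sum_v\prod_{p\ne v}\mathbf M_p^{-1}\Big|
$$

This holds for $V=2$ and for commuting matrices, but not in general. With $\mathbf M_1=\mathbf M_3=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, $\mathbf M_2=\operatorname{diag}(1,2)$ and products taken in increasing order of $p$, the two sides are $26$ and $25.5$.

## 4. Conclusion

The LMC regret bound follows from one property of $\ln|\mathbf I+\mathbf W\mathbf W^T|$, its subadditivity over the blocks of $\mathbf W$. This view also explains the constants. The outer factor $MV$ counts the blocks, while the factor $V$ inside the logarithm is unnecessary.

The limits of the original result remain. It concerns the exact GP with fixed parameters, and does not address the estimation of those parameters, the variational approximation, or the Markov approximation used to build the surrogate likelihood.

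## Appendix A. Notation

**Table 2.** List of symbols.

| Symbol | Meaning |
|---|---|
| $N$, $M$, $V$, $d$ | Numbers of inputs, outputs, latent variables and input dimensions |
| $\mathbf K_v$, $\tilde{\mathbf K}$ | Latent and LMC kernel matrices |
| $\lambda_{v,h}$, $\psi_{v,h}$ | Eigenvalues and eigenfunctions of $K_v$ under $\nu$ |
| $c_{v,m}$ | Signal-to-noise ratio $b_{v,m}^2\sigma_m^{-2}$ |
| $R$, $R_{v,m}$ | Regret of the LMC and of one latent-output pair |
| $\lvert\mathbf A\rvert$ | Determinant of $\mathbf A$ |
| $\mathbf A\preceq\mathbf A'$ | $\mathbf A'-\mathbf A$ is positive semi-definite |

## Appendix B. Proof of the bound and of the growth rate

For any real matrix $\mathbf W$, let $G(\mathbf W)=\ln|\mathbf I+\mathbf W\mathbf W^T|$. Sylvester's identity gives $G(\mathbf W)=G(\mathbf W^T)$.

**Lemma 1.** *If $\mathbf W$ is cut into a grid of blocks $\mathbf W_{j,k}$, then $G(\mathbf W)\le\sum_{j,k}G(\mathbf W_{j,k})$. In particular, for vectors $\mathbf w_h$ such that $\sum_h\mathbf w_h\mathbf w_h^T$ converges:*

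$$
\ln\Big|\mathbf I+\sum_h\mathbf w_h\mathbf w_h^T\Big|\;\le\;\sum_h\ln\left(1+\|\mathbf w_h\|^2\right) \tag{8}
$$

*Equality in (8) requires the vectors to be pairwise orthogonal.*

**Proof.** By transposition and repeated cutting, it is enough to treat $\mathbf W=[\mathbf P\;\;\mathbf Q]$. Let $\mathbf C=\mathbf I+\mathbf P\mathbf P^T$. Since $\mathbf C^{-1}\preceq\mathbf I$:

$$
\left|\mathbf I+\mathbf W\mathbf W^T\right|=\left|\mathbf C+\mathbf Q\mathbf Q^T\right|=|\mathbf C|\left|\mathbf I+\mathbf Q^T\mathbf C^{-1}\mathbf Q\right|\le|\mathbf C|\left|\mathbf I+\mathbf Q^T\mathbf Q\right|
$$

Taking logarithms gives $G(\mathbf W)\le G(\mathbf P)+G(\mathbf Q)$.

For (8), cut $[\mathbf w_0\cdots\mathbf w_H]$ into columns and let $H\to\infty$. The right-hand side is finite because the trace $\sum_h\|\mathbf w_h\|^2$ is. If $\mathbf w_j^T\mathbf w_k\ne0$ for some $j\ne k$, place these two columns side by side and leave them in one block. They then contribute $\ln[(1+\|\mathbf w_j\|^2)(1+\|\mathbf w_k\|^2)-(\mathbf w_j^T\mathbf w_k)^2]$, which makes (8) strict. □

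**Proof of Proposition 1.** Let $\mathbf W$ be the $M\times V$ block matrix with blocks $\mathbf W_{m,v}=\sigma_m^{-1}b_{v,m}\mathbf K_v^{1/2}$. By (1), $\mathbf W\mathbf W^T=\boldsymbol\Sigma^{-1}\tilde{\mathbf K}\boldsymbol\Sigma^{-1}$, so Lemma 1 gives:

$$
R=G(\mathbf W)\;\le\;\sum_{m,v}G(\mathbf W_{m,v})=\sum_{m,v}\ln\left|\mathbf I_N+c_{v,m}\mathbf K_v\right|\;\le\;\sum_{m,v}R_{v,m}
$$

This proves (7), and shows that $E[R]\le MV\,E[R_{v^*,m^*}]$.

Let $t_h=Vc_{v^*,m^*}\lambda_{v^*,h}$, and let $\mathbf w_h\in\mathbb R^N$ have entries $\sqrt{t_h}\,\psi_{v^*,h}(x_i)$. By (3), $Vc_{v^*,m^*}\mathbf K_{v^*}=\sum_h\mathbf w_h\mathbf w_h^T$ almost surely, and $E\|\mathbf w_h\|^2=t_hN$. Taking expectations of the non-negative terms in (8) and applying Jensen's inequality to each gives:

$$
E[R_{v^*,m^*}]\;\le\;\sum_hE\left[\ln\left(1+\|\mathbf w_h\|^2\right)\right]\;\le\;\sum_h\ln(1+t_hN) \tag{9}
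$$

This proves (6).

If the series converges and (6) is an equality, then so are both steps of (9). Almost surely, the $\mathbf w_h$ are then pairwise orthogonal by Lemma 1, and $\|\mathbf w_h\|^2=t_hN$ by strict concavity of the logarithm. As these vectors lie in $\mathbb R^N$, at most $N$ of the $t_h$ are positive. □

Inequality (8) applies to any rank-one expansion of a kernel, so the growth rate can be obtained without computing eigenvalues. We use the Taylor expansion of the RBF kernel, which Jézéquel et al. (2019) employ for bounded inputs. It is split into leading terms and a tail, as is done for eigenexpansions by Seeger et al. (2008) and Vakili et al. (2021).

**Proof of the Corollary.** By (7), it is enough to bound $E[\ln|\mathbf I_N+c\mathbf K|]$ for a constant $c\ge0$ and one RBF kernel $K$ with length scale $\ell$. For a multi-index $\alpha\in\{0,1,\dots\}^d$ of degree $|\alpha|=\sum_j\alpha_j$, and $x=(x^{(1)},\dots,x^{(d)})$, define:

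$$
\phi_\alpha(x)=e^{-\|x\|^2/\ell^2}\prod_{j=1}^d\frac{\left(\sqrt2\,x^{(j)}/\ell\right)^{\alpha_j}}{\sqrt{\alpha_j!}}
$$

With $z=1+\tau\ell^2/2$, the exponential series gives:

$$
\sum_\alpha\phi_\alpha(x)\phi_\alpha(x')=K(x,x'),\qquad\sum_\alpha z^{|\alpha|}\phi_\alpha(x)^2=e^{\tau\|x\|^2}
$$

Apply (8) to the vectors $\mathbf w_\alpha$ with entries $\sqrt c\,\phi_\alpha(x_i)$, and set $L=\lceil\ln N/\ln z\rceil$. There are at most $(L+1)^d$ indices with $|\alpha|\le L$. Each contributes at most $\ln(1+cN)$, because $\phi_\alpha(x)^2\le K(x,x)=1$. Since $\ln(1+t)\le t$, the other indices contribute at most:

$$
\sum_{|\alpha|>L}\|\mathbf w_\alpha\|^2\;\le\;c\,z^{-L}\sum_{i=1}^Ne^{\tau\|x_i\|^2}
$$

Taking expectations and using $z^{-L}\le1/N$:

$$
E\left[\ln|\mathbf I_N+c\mathbf K|\right]\;\le\;(L+1)^d\ln(1+cN)+cD\;=\;\mathcal O\left((\log N)^{d+1}\right)\qquad\square
$$

## Appendix C. Boundary cases

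This appendix supports the two clarifications in section 2.2. It is not used in appendix B.

**Cases of equality.** If the series in (6) is zero, both sides vanish. Suppose that it is finite and positive. Then $c_{v^*,m^*}>0$, all the $E[R_{v,m}]$ are finite, and $\mathbf K_{v^*}\ne\mathbf 0$ with positive probability.

- If $V\ge2$, then $\ln|\mathbf I_N+c_{v^*,m^*}\mathbf K_{v^*}|<R_{v^*,m^*}$ whenever $\mathbf K_{v^*}\neq\mathbf 0$, so (6) is strict.
- If $V=1$ and $M\ge2$, then $c_{1,m^*}=\max_mc_{1,m}$ and $R=G(\mathbf W^T)=\ln|\mathbf I_N+\sum_mc_{1,m}\mathbf K_1|$. As $1+Mt<(1+t)^M$ for $t>0$, we have $R\le MR_{1,m^*}$, strictly whenever $\mathbf K_1\ne\mathbf 0$. Again (6) is strict.
- If $M=V=1$, appendix B shows that equality requires the $\mathbf w_h$ to be almost surely pairwise orthogonal with $\|\mathbf w_h\|^2=t_hN$. Conversely, the non-zero eigenvalues of $\sum_h\mathbf w_h\mathbf w_h^T$ are then the non-zero $t_hN$, and equality holds.

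**Data-dependent indices.** Take $M=d=1$, $V=2$, $\sigma_1=1$, $b_{1,1}=1$ and $b_{2,1}=1/2$, with RBF kernels and $N=100$ independent standard normal inputs. As $\ell_2\to0$, $\mathbf K_2\to\mathbf I_N$ almost surely, and bounded convergence gives:

$$
E[R]\;\ge\;E\left[\ln|\mathbf I_N+\mathbf K_2/4|\right]\;\to\;100\ln(5/4)>22
$$

As $\ell_1\to\infty$, we have $1\ge\lambda_{1,0}\ge\iint K_1\,d\nu\,d\nu\to1$. The right-hand side of (6), evaluated at $v^*=1$, is therefore at most:

$$
2\ln201+400(1-\lambda_{1,0})\;\to\;2\ln201<11
$$

Fix length scales for which the first quantity exceeds 22 and the second is below 11. When all inputs coincide, $R_{1,1}=\ln201>\ln51=R_{2,1}$. By continuity, $R_{1,1}>R_{2,1}$ on an event of positive probability. On that event, (6) would be false if $v^*$ were selected by realized regret.
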